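\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\fbs}{\mathrm{fbs}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\title{Measuring Model Fairness under Composite Covariates:\\ Joint Error Rates Can Replace Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional fairness metric compares groups within the strata of a covariate. Often the covariate is defined by a rule over many attributes, each supplied by a noisy classifier. We ask how accurate these classifiers must be, and what must be assumed about their errors, for the measured gap to be reliable. Suppose only that any $k$ classifiers are wrong together with probability at most $\gamma^k$. Their errors may otherwise depend arbitrarily on one another, on the group and on the audited model. We prove that for every rule the worst-case estimation error has order $\min\{1,\gamma s\}$, where $s$ is the sensitivity of the rule, and that no estimator does better even under full independence. Earlier results give only $O(\gamma s^4)$ in this setting.

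The proof rests on a new theorem about Boolean functions: at every input, a function of sensitivity $s$ has at most $(32s)^b$ minimal sensitive blocks of size $b$. This is optimal up to the constant $32$, and it yields a switching lemma that holds at every input. We also show that joint error rates must be controlled up to order nearly $s$. Order $s$ suffices, while even exact $k$-wise independence fails for $k=o(s/\log s)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fairness audits frequently have to control for a covariate that is missing from the data. A recommender may be compared across groups only on high-quality items, and a toxicity model only on comments that fall under a given policy. Prost et al.~\cite{prost} studied the usual remedy, which is to condition on a prediction $\hat v$ of the covariate $v$. For a model output $y\in\{0,1\}$, a group $\ell\in\{0,1\}$ and a stratum $c\in\{0,1\}$, the auditor wants
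\begin{equation}\label{eq:G}
G_c=\Pr[y=1\mid v=c,\ell=1]-\Pr[y=1\mid v=c,\ell=0]
\end{equation}
and reports
\begin{equation}\label{eq:Ghat}
\hat G_c=\Pr[y=1\mid \hat v=c,\ell=1]-\Pr[y=1\mid \hat v=c,\ell=0].
\end{equation}
They asked which conditions, weaker than independence, make this accurate. For a single proxy they showed that one-sided bounds on error rates are enough: precision and recall of at least $1-\gamma$ in each group give an error of at most $2\gamma$.

A covariate such as ``high quality'' is often not a single prediction. It is a rule $v=\phi(u_1,\dots,u_d)$ over attributes such as language, topic and the answers to a rubric, with exceptions and overrides. Each attribute has its own classifier $\hat u_i$, and the audit uses $\hat v=\phi(\hat u_1,\dots,\hat u_d)$. A union bound gives an error of order $\gamma d$, which is useless when $d$ is large. Independence of the errors gives much more. But the classifiers read the same example as each other and as the audited model, so independence is hard to defend. With many proxies, the question of Prost et al.\ becomes whether one-sided bounds on error rates can deliver everything that independence does.

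We show that they can, for every rule and up to a constant factor. The relevant parameter is the \emph{sensitivity} $s$ of $\phi$: the largest number of attributes, at any one input, whose individual flip changes the value. It can be as small as $O(\log d)$ for a rule that uses all $d$ attributes. Table~\ref{tbl:summary} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Assumption on the errors & Best worst-case error & Theorem\\
\midrule
Fully independent, rates at most $\gamma$ & $\Theta(\min\{1,\gamma s\})$ & \ref{thm:ind}\\
Any $k$ occur together with probability at most $\gamma^k$ & $\Theta(\min\{1,\gamma s\})$ & \ref{thm:main}\\
$k$-wise independent, $k=o(s/\log s)$ & can be $\Omega(1)$ while $\gamma s\to0$ & \ref{thm:kwise}\\
Individual rates at most $\gamma$ & $\Theta(\min\{1,\gamma\,\fbs\})$ & \ref{thm:marg}\\
\bottomrule
\end{tabular}
\caption{Estimation error when each stratum has constant mass in each group. Here $\fbs$ is the fractional block sensitivity of the rule.}\label{tbl:summary}
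\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:simple} treats the first and last rows of the table, which follow from known ideas. Section~\ref{sec:joint} contains the main argument. We count the minimal sets of errors that can change a rule, and deduce that an example $r$ flips away from the boundary of the rule is misplaced with probability at most $(64\gamma s)^r$. The same count shows that classifiers which abstain can be completed to an exact audit with very few true labels. Section~\ref{sec:limited} shows that limited independence is not a substitute for our condition. Section~\ref{sec:synthesis} states the main theorem, and shows that the errors of the individual proxies add up, apart from a quadratic remainder that does not grow with $d$.

\medskip\noindent\textbf{Note:} Our condition is weaker than independence, but it is still an assumption, and classifiers that often fail together can violate it. The constants are not optimized. The results identify what an audit must check, and are too loose to serve as error bars.

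\section{Related Work}\label{sec:related}

\paragraph{Evaluating with proxies.}
Our starting point is~\cite{prost}. Proxies for the sensitive attribute are studied in~\cite{chen,kallus,awasthi}, and noisy outcome labels in~\cite{fogliato}. In causal inference, the bias from a noisy covariate can be removed if the error mechanism is known~\cite{kuroki,vollmer}, or if conditionally independent proxies are available~\cite{kuroki,kmuz}. We assume neither.

\paragraph{Sensitivity of Boolean functions.}
Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{gnstw} showed that a function of sensitivity $s$ is stable, at every input, under independent noise of rate $O(1/s)$. We reprove and use this fact. For dependent noise, the best bound we can extract from earlier work goes through fractional block sensitivity~\cite{tal,gss}. Kulkarni and Tal~\cite{kt} proved $\fbs=O(\deg^2)$ and Huang~\cite{huang} proved $\deg\le s^2$, where $\deg$ is the degree of $\phi$ as a real polynomial. Together these give an error of $O(\gamma s^4)$. That route cannot reach $O(\gamma s)$, because block sensitivity can be quadratic in $s$~\cite{rubinstein}, and superquadratic according to a recent preprint~\cite{openai}.

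Two results are closest to our counting theorem. Kenyon and Kutin~\cite{kk} bound the number of \emph{disjoint} sensitive blocks of size at most $b\le s$ by $e\,s^b/(b-1)!$. Gopalan, Servedio, Tal and Wigderson~\cite{gstw} prove an analogue of H\aa stad's switching lemma~\cite{hastad} for low-sensitivity functions, in which the fixed coordinates take \emph{uniformly random} values. We need to count overlapping blocks, since errors can fall anywhere. We also need every input, since an audited population is not uniform on the cube. To our knowledge Theorems~\ref{thm:count} and~\ref{thm:switch} are new.

\paragraph{Spread distributions.}
Our condition is known as local stochastic noise in quantum fault tolerance~\cite{gottesman} and as spreadness in combinatorics~\cite{talagrand}. Hiding a set inside a random set is a device from work on sunflowers and thresholds~\cite{alwz,fknp}, and Mossel, Niles-Weed, Sun and Zadik~\cite{mnsz} analyze it through a truncated second moment. Those results concern monotone events and lose a logarithmic factor. Our additional observation is that, for a function of low sensitivity, most of a hidden minimal block can be read off from the sensitive coordinates.

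\section{Notation and Preliminaries}\label{sec:notation}

Fix a nonconstant rule $\phi:\{0,1\}^d\to\{0,1\}$ and rates $\gamma_1,\dots,\gamma_d\in(0,1]$. For $S\subseteq[d]$, let $\gamma^S=\prod_{i\in S}\gamma_i$, and let $x^S$ be the input $x$ with the coordinates in $S$ flipped.

\medskip\noindent\textbf{The rule.}
A set $B$ is a \emph{block} at $x$ if $\phi(x^B)\ne\phi(x)$. It is \emph{minimal} if no proper subset is a block. Write $\mathcal B_b(x)$ for the minimal blocks of size $b$ at $x$. The \emph{margin} $r(x)$ is the least size of a block at $x$. Define
\[
\Sens(x)=\{i:\phi(x^{\{i\}})\ne\phi(x)\},\qquad
s=\max_x|\Sens(x)|,\qquad
s_\gamma=\max_x\sum_{i\in\Sens(x)}\gamma_i .
\]
When all rates equal $\gamma$ we have $s_\gamma=\gamma s$. A minimal block $B$ at $x$ is contained in $\Sens(x^B)$, so it has size at most $s$.

\medskip\noindent\textbf{The audit.}
A \emph{population} is a joint law of $(u,\hat u,y,\ell)$ in which both groups have positive probability. Set $v=\phi(u)$ and $\hat v=\phi(\hat u)$, and let $E=\{i:\hat u_i\ne u_i\}$ be the error set. We fix $\kappa\in(0,1/4]$ and always assume
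\[
\Pr[v=c\mid\ell=l]\ge\kappa\qquad\text{for all }c,l\in\{0,1\}.
\]
Let $\|G-\hat G\|=\max_c|G_c-\hat G_c|$, where a probability conditioned on a null event is taken to be $0$. Conditional equal opportunity is covered by restricting the population to examples with a positive true label.

An \emph{estimator} is any function of $\phi$, the rates and the exact law of $(\hat u,y,\ell)$. For a class $\mathcal C$ of populations, $R(\mathcal C)$ is the infimum over estimators of the worst-case error on $\mathcal C$, in the norm above. Thus $R$ is the error that remains with unlimited data.

\medskip
The first two lemmas relate this error to the probability of misplacing an example. The first is a variant of Case~A in~\cite{prost}.

\begin{lemma}\label{lem:upper}
Condition on one group. Let $A=\{v=c\}$, let $A'$ be any event, and let $\eta=\Pr[A\triangle A']$. Then $|\Pr[y=1\mid A']-\Pr[y=1\mid A]|\le\eta/\kappa$. Consequently,
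\[
\|G-\hat G\|\le\frac2\kappa\max_l\Pr[\hat v\ne v\mid\ell=l].
\]
\end{lemma}

\begin{proof}
Let $a=\Pr[y=1\mid A]$ and $a'=\Pr[y=1\mid A']$. Then $(a'-a)\Pr[A]=\Ex[(y-a')(\one_{A'}-\one_A)]$, and the right side is at most $\eta$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose $\phi(x)\ne\phi(x')$. Let $\nu$ be a law on subsets of $[d]$ that produces a block at $x$ with probability $\eta\le1/4$. Let $\nu'$ produce a block at $x'$ with probability at most $1/4$. There are two populations such that every estimator has error at least $2\eta/5$ on one of them. In the first, $u\in\{x,x'\}$, and given $(u,y,\ell)$ the error set has law $\nu$ if $u=x$ and $\nu'$ if $u=x'$. In the second, $E=\emptyset$.
\end{lemma}

\begin{proof}
For the first population, let $\ell$ be uniform, let $u$ be uniform on $\{x,x'\}$ and independent of $\ell$, and let $y=\ell\cdot\one[u=x']$. For $c=\phi(x')$ we have $G_c=1$ and $\hat G_c\le1/(1+\eta)\le1-4\eta/5$.

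For the second, keep the law of $(\hat u,y,\ell)$ and set $u=\hat u$. Each stratum has mass at least $3/8$ in each group, and the true gap equals $\hat G_c$ of the first population. An estimator gives the same answer on both.
\end{proof}

Part (a) of the next lemma is the pointwise noise stability of~\cite{gnstw}, with weights.

\begin{lemma}\label{lem:noise}
Let $\xi$ contain each $i$ independently with probability $p_i$, and suppose $\sum_{i\in\Sens(z)}p_i\le\sigma$ for all $z$. Then for every $x$,
\[
\text{(a)}\quad\Pr[\phi(x^\xi)\ne\phi(x)]\le\sigma,
\qquad\qquad
\text{(b)}\quad\Ex\,|\xi\cap\Sens(x^\xi)|\le\sigma .
\]
\end{lemma}

\begin{proof}
The event $i\in\Sens(x^\xi)$ does not depend on whether $i\in\xi$. So the expectation in (b) equals $\sum_ip_i\Pr[i\in\Sens(x^\xi)]\le\sigma$.

The probability in (a) is a multilinear function $g(p)$ with $g(0)=0$ and $|\partial_ig(p)|\le\Pr[i\in\Sens(x^\xi)]$. Applying this at the rates $tp$ gives $\frac{d}{dt}g(tp)\le\sigma$ for $t\in[0,1]$. Now integrate over $t$.
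\end{proof}

\section{Simple cases}\label{sec:simple}

We begin with the strongest and the weakest assumption on the errors. The proofs are in the Appendix.

\subsection{Case 1: full independence}

Let $\cI$ be the class of populations in which $E$ is independent of $(u,y,\ell)$ and the events $\{i\in E\}$ are mutually independent, with probabilities at most $\gamma_i$.

\begin{theorem}\label{thm:ind}
$\ \frac3{10}\min\{s_\gamma,\frac14\}\le R(\cI)\le2s_\gamma/\kappa$.
\end{theorem}

\subsection{Case 2: individual accuracy only}

Let $\cI_k$ be the class in which, given $(u,\ell)$, the events $\{i\in E\}$ are $k$-wise independent, with probabilities at most $\gamma_i$. The class $\cI_1$ constrains only the accuracy of each classifier. Define
\[
\fbs_\gamma=\max_x\ \max\Big\{\sum_Bw_B\ :\ w_B\ge0,\ \ \sum_{B\ni i}w_B\le\gamma_i\text{ for all }i\Big\},
\]
where $B$ ranges over the blocks at $x$. For equal rates this is $\gamma\,\fbs$.

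\begin{theorem}\label{thm:marg}
$\ \frac25\min\{\fbs_\gamma,\frac14\}\le R(\cI_1)\le2\,\fbs_\gamma/\kappa$.
\end{theorem}

\subsection{What the two cases show}

For monotone rules, sensitivity equals certificate complexity~\cite{nisan}, and $\fbs$ lies between the two. Individual accuracy is then all that is needed.

Rules with exceptions behave differently. In Rubinstein's example~\cite{rubinstein}, $m^2$ attributes are arranged in $m$ rows, and each row is divided into $m/2$ pairs. The rule holds if in some row one pair is on and everything else is off. Here $s=m$ and $\fbs\ge m^2/2$. Independent errors are tolerated up to a rate of order $1/m$, and arbitrary errors only up to order $1/m^2$. So some control of joint errors is necessary.

\section{Bounds based only on joint error rates}\label{sec:joint}

\begin{definition}[Multiplicative error rates]\label{def:mult}
A population belongs to $\cM$ if
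\begin{equation}\label{eq:mult}
\Pr[S\subseteq E\mid u,\ell]\le\gamma^S\qquad\text{for every }S\subseteq[d].
\end{equation}
\end{definition}

For single attributes, \eqref{eq:mult} is a bound on recall. The condition does not mention $y$ and asserts no equality, and $\cI\subseteq\cM$. For example, let each classifier be faulty independently with probability $\gamma_i$, and let an adversary who sees all the faults, the group and the model's output choose which faulty classifiers err. The resulting population is in $\cM$.

\subsection{Intuition}

The proof of Lemma~\ref{lem:noise}(a) in effect introduces errors one at a time. It works because the next error is unpredictable, and so is unlikely to hit a sensitive coordinate. Under~\eqref{eq:mult} the first few errors may determine all the others, and the argument fails.

Instead we use the fact that a misplaced example has a minimal block inside its error set. It is therefore enough to count minimal blocks. Take one such block $B$, flip it, and flip a sparse random set of other coordinates as well. By Lemma~\ref{lem:noise}, most coordinates of $B$ usually remain sensitive, and usually none of the random ones is. The noisy input thus reveals more than half of $B$. Any two blocks revealed by the same input must overlap heavily, and this reduces the count for size $b$ to the counts for sizes below $b/2$.

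\subsection{Counting minimal blocks}

\begin{theorem}\label{thm:count}
For every input $x$ and every $b\ge1$,
\[
\sum_{B\in\mathcal B_b(x)}\gamma^B\le(32\,s_\gamma)^b .
\]
In particular, $|\mathcal B_b(x)|\le(32s)^b$.
\end{theorem}

Only the constant can be improved. For $b\le s$, the AND of $b$ disjoint ORs of $s$ attributes each has sensitivity $s$, and it has $s^b$ minimal blocks of size $b$ at the zero input.

\begin{proof}
Discard the coordinates on which $\phi$ does not depend, since they lie in no minimal block. Every remaining coordinate is sensitive somewhere, so $\gamma_i\le s_\gamma$. Put $p_i=\gamma_i/(8s_\gamma)$. These are probabilities that satisfy the hypothesis of Lemma~\ref{lem:noise} with $\sigma=1/8$, and they still do if some are replaced by zero. Define
\[
W_0=1,\qquad W_b=\max_x\sum_{B\in\mathcal B_b(x)}p^B\quad(b\ge1).
\]
Since $\gamma^B=(8s_\gamma)^{|B|}p^B$, it suffices to prove $W_b\le4^b$. We use induction on $b$. Fix $b\ge1$ and an input $x$ that attains $W_b$.

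Let $Y$ contain each $i$ independently with probability $p_i$, and let $D=Y\cap\Sens(x^Y)$. Call $B\in\mathcal B_b(x)$ \emph{visible} if
\[
D\subseteq B\subseteq Y\qquad\text{and}\qquad|D|>b/2 .
\]
Let $N$ be the number of visible blocks.

\medskip\noindent\emph{First moment.}
Fix $B\in\mathcal B_b(x)$ and condition on $B\subseteq Y$. Then $Y=B\cup\xi$, where $\xi$ contains each $i\notin B$ independently with probability $p_i$. We exclude three events.
\begin{enumerate}
\item $\phi(x^{B\cup\xi})\ne\phi(x^B)$. This has probability at most $1/8$, by Lemma~\ref{lem:noise}(a) at the input $x^B$.
\item $\xi\cap\Sens(x^{B\cup\xi})\ne\emptyset$. This has probability at most $1/8$, by Lemma~\ref{lem:noise}(b) at $x^B$.
\item At least $b/2$ indices $i\in B$ satisfy $\phi(x^{(B\setminus\{i\})\cup\xi})\ne\phi(x^{B\setminus\{i\}})$. Each index does so with probability at most $1/8$, by Lemma~\ref{lem:noise}(a) at $x^{B\setminus\{i\}}$. By Markov's inequality the event has probability at most $1/4$.
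\end{enumerate}
Suppose none of them occurs. Excluding the second gives $D\subseteq B$. By minimality, $\phi(x^{B\setminus\{i\}})\ne\phi(x^B)$ for every $i\in B$. Excluding the first and third therefore gives more than $b/2$ indices $i\in B$ with $\phi(x^{Y\setminus\{i\}})\ne\phi(x^Y)$, and these all lie in $D$. So $B$ is visible with conditional probability at least $1/2$, and
\begin{equation}\label{eq:first}
\Ex N\ge W_b/2 .
\end{equation}

\noindent\emph{Second moment.}
If $B$ and $B'$ are both visible, then both contain $D$ and both lie in $Y$. Hence
\[
\Ex N^2\le\sum_{B\in\mathcal B_b(x)}p^B\sum_{\substack{B'\in\mathcal B_b(x)\\|B\cap B'|>b/2}}p^{B'\setminus B}.
\]
Fix $B$ and group the inner sum by $S=B\cap B'$. Write $|S|=b-j$, so that $j<b/2$. If $j=0$ then $B'=B$, which contributes $1=W_0$. If $j\ge1$ then $S$ is a proper subset of $B'$. Minimality of $B'$ then shows that $B'\setminus S$ is a minimal block of size $j$ at the input $x^S$. So each $S$ contributes at most $W_j$. By induction $W_j\le4^j\le2^{b-1}$, and $\sum_{j<b/2}\binom bj\le2^{b-1}$. Therefore
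\begin{equation}\label{eq:second}
\Ex N^2\le W_b\sum_{j<b/2}\binom bjW_j\le4^{b-1}W_b .
\end{equation}
Since $(\Ex N)^2\le\Ex N^2$, inequalities~\eqref{eq:first} and~\eqref{eq:second} give $W_b^2/4\le4^{b-1}W_b$. Thus $W_b\le4^b$.
\end{proof}

\subsection{Errors multiply}

\begin{theorem}\label{thm:flip}
Suppose~\eqref{eq:mult} holds for all sets of size at most $s$. Then
\[
\Pr[\hat v\ne v\mid u,\ell]\le(64\,s_\gamma)^{r(u)} .
\]
In particular, $\Pr[\hat v\ne v\mid u,\ell]\le64\,s_\gamma$.
\end{theorem}

Independence would not improve the form of this bound. For the AND of $r\le s$ ORs above and $\gamma s\le1$, independent errors misplace the zero input with probability $(1-(1-\gamma)^s)^r\ge(\gamma s/2)^r$.

\begin{proof}
Both claims are trivial if $64s_\gamma\ge1$, so assume otherwise. If $\hat v\ne v$, then $E$ contains a minimal block at $u$, of size between $r(u)$ and $s$. By a union bound and Theorem~\ref{thm:count}, this has probability at most
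\[
\sum_{b\ge r(u)}(32s_\gamma)^b\le2(32s_\gamma)^{r(u)}\le(64s_\gamma)^{r(u)}\le64s_\gamma.\qedhere
\]
\end{proof}

\begin{remark}[A converse]
Take equal rates, and suppose a law of $(u,\hat u,\ell)$ satisfies the conclusion for every rule. Fix a value of $u$ and a set $S$, and use the rule that holds when all attributes in $S$ differ from that value. Its sensitivity and margin both equal $|S|$, so $\Pr[S\subseteq E\mid u,\ell]\le(64|S|\gamma)^{|S|}$. At each fixed order, \eqref{eq:mult} is thus necessary up to a constant.
\end{remark}

\begin{remark}[Attributes with many values]
For finite-valued attributes such as topics, call $i$ sensitive at an input if some change of its value changes $\phi$. Given $(u,\ell)$, let $E$ be the set of pairs $(i,a)$ with $\hat u_i=a\ne u_i$. Assume~\eqref{eq:mult} for sets of pairs, with rates satisfying $\sum_a\gamma_{(i,a)}\le\gamma_i$. Define a Boolean rule on sets of pairs: give attribute $i$ the least value listed for it, or $u_i$ if none is listed, and apply $\phi$. A pair $(i,a)$ is sensitive for this rule only if $i$ is sensitive for $\phi$ at the resulting input. So the new rule has weighted sensitivity at most $s_\gamma$, and the bound of Theorem~\ref{thm:flip} still holds.
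\end{remark}

\subsection{Classifiers that abstain}

Suppose now that the classifiers abstain on a set $T$ of attributes and are correct elsewhere. The auditor can determine $v$ exactly by requesting true labels for attributes in $T$, one at a time. Let $Q$ be the decision-tree depth of $\phi$ after the coordinates outside $T$ are fixed to their values in $u$. The auditor knows this restricted function, so $Q$ requests suffice.

\begin{theorem}[Switching lemma at every input]\label{thm:switch}
Fix $u$, and let $T$ be a random set with $\Pr[S\subseteq T]\le\gamma^S$ for all $S$. Then for every integer $t\ge1$,
\[
\Pr[Q\ge t]\le(256\,s_\gamma)^t .
\]
\end{theorem}

If $s_\gamma\le1/512$, an exact audit therefore needs at most $512s_\gamma$ true labels per example on average. Labeling every abstention can cost $\sum_i\gamma_i$.

\begin{proof}
We may assume $256s_\gamma<1$. As in the standard proofs of H\aa stad's lemma, we build a canonical tree and count its long paths.

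At a node of the tree, let $z$ be the input that takes the answers received on the queried coordinates and agrees with $u$ elsewhere. Let $U$ be the unqueried part of $T$. If no subset of $U$ is a block at $z$, then the value is determined and the tree stops. Otherwise it picks a minimal block at $z$ inside $U$ and queries all of its coordinates. This tree computes the restricted function.

A root-to-leaf path with $n\ge1$ queries yields a \emph{transcript} $(B_1,a_1,\dots,B_m,a_m)$. Here the $B_j$ are disjoint, their sizes sum to $n$, and $a_j\in\{0,1\}^{B_j}$. Each $B_j$ is a minimal block at an input determined by $u$ and the earlier entries. Consider all sequences with these properties, a family that does not depend on $T$. There are $2^{n-1}$ choices of block sizes and $2^n$ strings of answers. For each such choice, summing over $B_m,\dots,B_1$ in turn with Theorem~\ref{thm:count} bounds the total of $\gamma^{B_1\cup\dots\cup B_m}$ by $(32s_\gamma)^n$.

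If $Q\ge t$, then some transcript with $n\ge t$ has all its blocks inside $T$. Hence
\[
\Pr[Q\ge t]\le\sum_{n\ge t}2^{2n-1}(32s_\gamma)^n\le(128s_\gamma)^t.\qedhere
\]
\end{proof}

\section{Limited independence is not enough}\label{sec:limited}

Theorem~\ref{thm:flip} uses joint error rates up to order $s$. An auditor would rather check only pairs or triples of classifiers. We show that this does not suffice, even if the checks find exact independence.

\begin{theorem}\label{thm:kwise}
Let $m\ge2$ be even and $k\ge1$. Let all rates equal $\gamma=1152\,k\ln m/m^2$, and suppose $\gamma m\le1/80$. Then there is a rule of sensitivity at most $20m$ for which $R(\cI_k)\ge1/10$.
\end{theorem}

For this rule $\gamma s=O(k\log m/m)$, which tends to zero when $k=o(m/\log m)$. So the order $s$ in Theorem~\ref{thm:flip} is optimal up to a logarithmic factor. The rule is a random OR of conjunctions. As in Rubinstein's example, conflicts between the conjunctions keep the sensitivity low.

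\begin{proof}
The hypotheses imply $m\ge64$ and $m^{-2}\le\gamma\le1/2$. Let $d=\lceil m/\gamma\rceil\le m^3$ and $M=16m^{8k}$. Draw $M$ independent conjunctions, which we call terms. In each term, each coordinate independently appears positively with probability $\gamma$, appears negatively with probability $\gamma$, and is otherwise absent. Let $B_t$ be the set of positive coordinates of term $t$. We show that each of three properties fails with probability at most $1/4$.

\medskip\noindent\emph{(i) At least half of the terms are good.}
Call a term good if it has at most $20m$ literals and $B_t\ne\emptyset$. A term has at most $2m+1$ literals in expectation, so it fails to be good with probability at most $(2m+1)/(20m)+e^{-m}\le1/8$. Markov's inequality gives the claim.

\medskip\noindent\emph{(ii) Every set of $m$ terms has more than $m$ conflicts.}
A conflict is a coordinate that is positive in one of the first $m/2$ terms of the set and negative in one of the last $m/2$. Coordinates are conflicts independently, each with probability $(1-(1-\gamma)^{m/2})^2\ge(\gamma m/4)^2$. The expected number of conflicts is thus at least $\gamma m^3/16=72km\ln m\ge2m$. By the Chernoff bound, there are at most $m$ with probability at most $m^{-9km}$. A union bound over the sets gives $M^mm^{-9km}=(16m^{-k})^m\le1/4$.

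\medskip\noindent\emph{(iii) The sets $B_t$ are nearly $k$-wise independent.}
Let $\mu$ be the law of a set that contains each coordinate independently with probability $\gamma$. The functions
\[
\chi_S(B)=\prod_{i\in S}\frac{\one[i\in B]-\gamma}{\sqrt{\gamma(1-\gamma)}}
\]
are orthonormal under $\mu$, and $|\chi_S|\le\gamma^{-|S|/2}\le m^{|S|}$. Put
\[
c_S=\frac1M\sum_t\chi_S(B_t),\qquad h=\sum_{1\le|S|\le k}c_S\chi_S .
\]
The property we require is $\|h\|_\infty\le1$. Since $\Ex|c_S|\le M^{-1/2}$ for $S\neq\emptyset$, we have $\Ex\|h\|_\infty\le d^km^kM^{-1/2}\le1/4$, and Markov's inequality applies again.

\medskip
Fix terms with all three properties, and let $\phi$ be the OR of the good terms. If $\phi(z)=1$, every sensitive coordinate belongs to any given satisfied term, so there are at most $20m$. Suppose $\phi(z)=0$ and $z$ has $m$ sensitive coordinates. Then $m$ distinct terms each have exactly one literal violated by $z$. At every conflict of these terms, $z$ violates one of their literals. This contradicts (ii). Hence $s\le20m$.

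Next we correct the low-order moments by mixing, as in~\cite{agm}. Let $\nu$ be the equal mixture of the uniform law on $B_1,\dots,B_M$ and the law with density $1-h$ with respect to $\mu$. The latter is a probability law by (iii). For $1\le|S|\le k$ we have $\Ex_\nu\chi_S=c_S/2-c_S/2=0$. So $\nu$ is exactly $k$-wise independent, with rate $\gamma$.

We have $\phi(0)=0$, and $B_t$ is a block at $0$ for every good term. By (i), $\nu$ produces a block at $0$ with probability at least $1/4$. By Lemma~\ref{lem:noise}(a), $\mu$ produces a block at any input with probability at most $20m\gamma\le1/4$. Some mixture of $\nu$ and $\mu$ therefore produces a block at $0$ with probability exactly $1/4$, and it is still $k$-wise independent. Apply Lemma~\ref{lem:lower} with this mixture at $x=0$, and with $\mu$ at any $x'$ where $\phi(x')=1$.
\end{proof}

\section{Synthesis: the optimal error}\label{sec:synthesis}

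We can now compare full independence with multiplicative error rates.

\begin{theorem}\label{thm:main}
For every rule and all rates,
\[
\frac3{10}\min\Big\{s_\gamma,\frac14\Big\}\ \le\ R(\cI)\ \le\ R(\cM)\ \le\ \sup_{\cM}\|G-\hat G\|\ \le\ \frac{128\,s_\gamma}{\kappa}.
\]
\end{theorem}

Errors never exceed $2$, so for fixed $\kappa$ the three middle quantities all have order $\min\{1,s_\gamma\}$. An auditor who assumes full independence and uses the best possible estimator gains only a constant factor over one who assumes~\eqref{eq:mult} and reports $\hat G$. The factor depends on neither the rule nor the number of attributes.

\begin{proof}
The first inequality is Theorem~\ref{thm:ind}. The next two hold because $\cI\subseteq\cM$ and $\hat G$ is an estimator. The last follows from Theorem~\ref{thm:flip} and Lemma~\ref{lem:upper}.
\end{proof}

\begin{remark}[Precision in place of recall]
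Since $u=\hat u^E$, Theorem~\ref{thm:flip} also holds with the roles of $u$ and $\hat u$ exchanged. The upper bound therefore remains true if~\eqref{eq:mult} is conditioned on $(\hat u,\ell)$ instead. If both versions hold, then $\hat v$ has precision and recall at least $1-64s_\gamma$ in each group. Case~A of~\cite{prost}, quoted in Section~\ref{sec:intro}, then gives $\|G-\hat G\|\le128s_\gamma$ with no dependence on $\kappa$.
\end{remark}

Prost et al.\ also give conditions, their Cases B1 and B2, under which the errors of a single proxy cancel. Our last theorem shows that such conditions can be checked one attribute at a time. Let $\hat G^{(i)}$ be the estimate obtained when only attribute $i$ is replaced by its prediction, that is, by conditioning on $\phi(u^{E\cap\{i\}})$.

\begin{theorem}\label{thm:add}
For a population in $\cM$ with $s_\gamma\le1/64$,
\[
\Big\|(\hat G-G)-\sum_{i=1}^d(\hat G^{(i)}-G)\Big\|\le\Big(\frac{100\,s_\gamma}{\kappa}\Big)^2 .
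\]
\end{theorem}

\begin{proof}
Fix a stratum $c$ and condition on one group. Let $J=\one[\hat v\ne v]$, $J_i=\one[i\in E\cap\Sens(u)]$ and $N=\sum_iJ_i$. We bound $\Ex|J-N|$ in three cases, using~\eqref{eq:mult} and Theorem~\ref{thm:count}.
\begin{itemize}
\item If $N=0$ and $J=1$, then $E$ contains a minimal block at $u$ of size at least $2$. This has probability at most $\sum_{b\ge2}(32s_\gamma)^b\le2048s_\gamma^2$.
\item If $N=1$ and $J=0$, then $E$ contains some $i\in\Sens(u)$ together with a minimal block at $u^{\{i\}}$ that avoids $i$. This has probability at most $s_\gamma\cdot64s_\gamma$.
\item If $N\ge2$, then $|J-N|\le N(N-1)$, and $\Ex[N(N-1)]\le s_\gamma^2$.
\end{itemize}
Hence $\Ex|J-N|\le2113s_\gamma^2$.

Let $A=\{v=c\}$ and $a=\Pr[y=1\mid A]$. For an event $A'$ with $a'=\Pr[y=1\mid A']$, define
\[
L(A')=\frac{\Ex[(y-a)(\one_{A'}-\one_A)]}{\Pr[A]}=(a'-a)\frac{\Pr[A']}{\Pr[A]} .
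\]
By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:lin}
|a'-a-L(A')|\le\big(\Pr[A\triangle A']/\kappa\big)^2 .
\end{equation}
Take $\hat A=\{\hat v=c\}$ and $A_i=\{\phi(u^{E\cap\{i\}})=c\}$. Then $\one_{\hat A}-\one_A=(1-2\one_A)J$ and $\one_{A_i}-\one_A=(1-2\one_A)J_i$. It follows that $|L(\hat A)-\sum_iL(A_i)|\le2113s_\gamma^2/\kappa$.

Also $\Pr[A\triangle\hat A]\le64s_\gamma$ and $\sum_i\Pr[A\triangle A_i]\le s_\gamma$. So the errors~\eqref{eq:lin} for $\hat A$ and all the $A_i$ total at most $4097s_\gamma^2/\kappa^2$. As $\kappa\le1/4$, each group contributes less than $5000s_\gamma^2/\kappa^2$. Adding the two groups completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined how accurately a conditional fairness gap can be measured when the covariate is a rule over many predicted attributes. One-sided bounds on joint error rates give the same order of worst-case error as full independence, for every rule, and that order is set by the rule's sensitivity. The reason is that a function of low sensitivity has few minimal blocks at every input.

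Two questions remain open. We do not know the best constant in Theorem~\ref{thm:count}, which lies between $1$ and $32$. We also do not know the exact tolerance under $k$-wise conditions for small $k$. For $k=1$ this is the problem of the largest gap between sensitivity and fractional block sensitivity.

\appendix
\section{Proofs from Section~\ref{sec:simple}}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
The upper bound follows from Lemmas~\ref{lem:noise}(a) and~\ref{lem:upper}.

For the lower bound, let $x$ attain $s_\gamma$ and put $\sigma=\min\{s_\gamma,1/4\}$. Let $\nu$ include each $i\in\Sens(x)$ independently with probability $\gamma_i\sigma/s_\gamma$, and no other coordinate. These probabilities sum to $\sigma$. So the set is nonempty with probability at most $1/4$, and is a singleton with probability at least $\sigma(1-\sigma)\ge3\sigma/4$. Each such singleton is a block at $x$. Apply Lemma~\ref{lem:lower} with $\nu'=\nu$ and $\eta\ge3\sigma/4$. Both populations lie in $\cI$.
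\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
The weights $w_B=\Pr[E=B\mid u=x,\ell=l]$, for blocks $B$ at $x$, are feasible in the definition of $\fbs_\gamma$. Their sum is $\Pr[\hat v\ne v\mid u=x,\ell=l]$, so Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, take an optimal input $x$ and optimal weights. Scale the weights down to total $\eta=\min\{\fbs_\gamma,1/4\}$ and put the remaining mass on the empty set. Apply Lemma~\ref{lem:lower} with this law as both $\nu$ and $\nu'$.
\end{proof}

\end{document}
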